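# How Many Labeled Groups Does Hierarchical Conformal Selection Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study selection with false discovery rate (FDR) control from $M$ unlabeled groups, given $K$ labeled groups. Lee and Ren obtained such control with two kinds of conformal e-values, assuming exchangeability between and within groups and noninformative group sizes. For groups of size $N$, their procedures can need $K$ of order $N$. We control the FDR assuming only that the groups are exchangeable, and we determine how many labeled groups are needed. For i.i.d. groups and a fixed FDR level, order $(\kappa\wedge M)\,\epsilon^{-2}\log(\epsilon^{-1}\log N)$ groups suffice to contain, with probability $1-\epsilon$, the selection of an oracle that knows the best score threshold at the same level. Here $\kappa\le N$ measures how unevenly selections are spread over groups. No procedure improves on this order. We also enlarge both e-values of Lee and Ren pointwise, keeping their conditional guarantee.

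## 1 Introduction

Predictions are routinely used to shortlist compounds, patients or applicants before their outcomes are known. Each wrong entry on the list has a cost, so one wants to bound the FDR, the expected fraction of wrong entries. Conformal selection (Jin and Candès, 2023) does this for any prediction model, provided that labeled and unlabeled units are exchangeable.

### 1.1 Selection with hierarchical data

Units often come in groups, such as patients in hospitals. Lee and Ren (2025, Theorems 1 and 2) extended conformal selection to this setting through *subsampling* and *hierarchical* conformal e-values. Both are at most $K+1$, which limits power when groups are few and desirable units are rare. Both can fail when the size of a group is related to its outcomes. We ask whether these limitations are necessary.

### 1.2 Our contributions

- *Larger e-values.* Theorem 1 enlarges both existing e-values on every dataset, under the same assumptions and with the same guarantee. It also gives deterministic e-values that need only exchangeable groups.
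- *Certification of any selection rule.* Theorem 2 turns an arbitrary rule into one with finite-sample FDR control, for all $K$ and $M$. It allows informative sizes and any structure within groups.
- *The optimal number of groups.* Theorems 3 and 4 give matching upper and lower bounds. The worst-case dependence on group size falls from $N$ to $\log\log N$, and cannot fall further.

Section 2 sets up the problem and Section 3 reviews the existing procedures. Section 4 states the main results, followed by extensions and a discussion. All proofs are in the Appendix.

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$. Euler's number is $\mathrm e$, and $\operatorname{avg}$ denotes an arithmetic mean. We set $0/0=0$, $a/0=\infty$ for $a>0$, and $\sup\varnothing=-\infty$.

## 2 Problem setup

Group $D_k$ consists of units $(X_{k,i},Y_{k,i})$, $i\in[N_k]$, with $N_k\ge1$, and optionally a group feature $G_k$. Groups $1,\dots,K$ are the calibration groups. Groups $K+1,\dots,K+M$ are the test groups, whose outcomes are hidden. They contain $n=\sum_jN_{K+j}$ units, and $(j,i)$ denotes unit $i$ of group $K+j$.

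A unit is *null* if $Y_{k,i}\le c(X_{k,i})$, for a given function $c$. The false discovery proportion (FDP) of a selection $\mathcal R$ is the fraction of its units that are null. We write
$$\mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad \mathrm{cFDR}=\mathbb E[\mathrm{FDP}\mid N_{K+1},\dots,N_{K+M}].$$
The target level is $\alpha\in(0,1)$.

Each unit has a real score $V_{k,i}$, computed by a fixed function from the features of its group. Small scores are promising. For $t\in[-\infty,\infty]$, let $R_k(t)$ count the units of group $k$ with score strictly below $t$, and let $F_k(t)$ count the nulls among them. The rule $\mathcal S_t$ selects all test units with score below $t$.

**Assumption 1.** The groups $D_1,\dots,D_{K+M}$ are exchangeable.

Lee and Ren also assume exchangeability within groups and noninformative sizes. In their setting, these imply the following condition, which we use only for comparison with their results.

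**Assumption 2.** There are no group features, and $V_{k,i}$ is a fixed function of $X_{k,i}$. For each $k$, the law of $\big((X_{k,i},Y_{k,i}),(D_l)_{l\ne k}\big)$ given $N_k=m$ is the same for all possible $m$ and all $i\le m$.

### 2.1 Multiple testing with e-values

Nonnegative statistics $(e_{j,i})$ are *valid e-values given* $\mathcal T$ if
$$\mathbb E\Big[\frac1n\sum_{(j,i)\text{ null}}e_{j,i}\;\Big|\;\mathcal T\Big]\le1 .$$
The e-BH procedure (Wang and Ramdas, 2022) returns the largest set $\mathcal R$ whose members all satisfy $e_{j,i}\ge n/(\alpha|\mathcal R|)$. This set grows with the e-values, and it satisfies
$$\mathbb E\Big[\frac{\mathbf 1\{(j,i)\in\mathcal R\}}{|\mathcal R|}\;\Big|\;\text{data and e-values}\Big]\le\frac{\alpha e_{j,i}}n. \tag{1}$$
So do U-eBH (Xu and Ramdas, 2023), which first divides the e-values by a common uniform variable, and its improvement RU-eBH (Bai and Ramdas, 2026). Summing (1) over nulls shows that valid e-values give $\mathbb E[\mathrm{FDP}\mid\mathcal T]\le\alpha$.

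### 2.2 Related work

The closest work is Lee and Ren (2025), and Theorem 1 uses their device of placing an oracle threshold between two observable ones. Sun et al. (2026) study an online version of the problem. Replacing an unknown loss by its worst case comes from conformal risk control (Angelopoulos et al., 2024) and is used for selection by Bai and Jin (2026). J. Lee and Ren (2024) and Bai and Ramdas (2026) enlarge e-values by spending their unused expectation, as we do in Theorem 1(c).

For ungrouped data, Mary and Roquain (2022) ask how many null samples are needed to match an oracle, and identify a resolution barrier; see also Choi (2026). Our power criterion and Proposition 1 follow that line. The preprint EXCEED (2026) meets the same barrier for the pixels of an image.

For $M=1$, the FDP is a non-monotone loss, as studied by Angelopoulos (2026) and Aldirawi et al. (2026). The latter obtain sharp excess-risk rates on finite grids. We allow no excess risk, use all thresholds, and let $M$ exceed $K$.

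Certifying a learned rule is the idea of Learn then Test (Angelopoulos et al., 2025). Our certificate combines inverse sampling (Haldane, 1945) with online-to-batch conversion (Cesa-Bianchi et al., 2004). We choose thresholds by a median of means (see Lugosi and Mendelson, 2019).

## 3 Warm-up

### 3.1 Review of conformal e-values

Fix $\tilde\alpha\in(0,1)$ and put $r_j(t)=1\vee\sum_{l\ne j}R_{K+l}(t)$. The two constructions of Lee and Ren use the following quantities.

- *Subsampling:* draw one unit uniformly from each group. Let $f_k(t)$ indicate that the unit drawn from group $k$ is null with score below $t$. Put $n_j=n$.
- *Hierarchical:* let $f_k(t)=F_k(t)/N_k$ and $n_j=n-N_{K+j}$.

With $W=\sum_{k\le K}f_k$ and $g_j^\circ=\tilde\alpha(K+1)r_j/n_j$, their e-values are
$$e^\circ_{j,i}=\frac{(K+1)\mathbf 1\{V_{K+j,i}<T_j^\circ\}}{1+W(T_j^{\circ\circ})},\qquad T_j^\circ=\sup\{t:W(t)+1\le g_j^\circ(t)\}.$$
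Here $T_j^{\circ\circ}=T_j^\circ$ for subsampling, and $T_j^{\circ\circ}=\sup\{t:W(t)\le g^\circ_j(t)\}$ otherwise. Their Theorems 1 and 2 show that, under their assumptions, these e-values are valid given the test sizes.

### 3.2 Failure with rare signals or informative sizes

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, and let $\pi$ be the expected fraction of non-null test units. Any rule satisfying (1) with either version of $e^\circ$ has $\mathbb P(\mathcal R\ne\varnothing)\le\alpha+\alpha\pi(K+1)$.*

**Example 1.** Let $\alpha\le1/4$. Each group has $N\ge4$ units in random order: one non-null with score $0$, and $N-1$ nulls with score $1$. The score is perfect. Yet these rules need $K+1\ge N/(4\alpha)$ to select anything with probability $1/2$.

Informative sizes can destroy validity. Let all scores be equal. Let each group independently consist of $N$ nulls with probability $\gamma\in(0,\alpha\wedge\tilde\alpha)$, and of one non-null otherwise. As $K,M\to\infty$, all the $e^\circ_{j,i}$ approach $1/\gamma$ and e-BH selects everything. Its FDR tends to $\gamma N/(1-\gamma+\gamma N)$, which is near one for large $N$.

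### 3.3 Intuition behind our proposal

The term $+1$ in $e^\circ$ allows for a test group made entirely of nulls below the threshold. But we observe $R_{K+j}(t)$, which may be a much smaller bound. This leads to Theorem 1.

For optimal power we use a second observation. A group's contribution to the FDP depends on its own outcomes, but only on the *features* of the other groups. Each calibration group therefore gives an unbiased observation of the FDR of a fixed rule, even when $M>K$. We charge these observations to a budget and record how long it lasts.

## 4 Main results

### 4.1 Selection with count-corrected e-values

Give each group a *type*, any fixed function of its size and features. Let $I_j$ be the set of calibration groups with the type of group $K+j$, and write $F_{I_j}=\sum_{k\in I_j}F_k$. Choose weights $\omega_j>0$ that sum to one and depend only on the test types. Put $g_j=\tilde\alpha(|I_j|+1)\,r_j\,\omega_j/(1-\omega_j)$ and
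$$T_j^+=\sup\{t:F_{I_j}(t)+R_{K+j}(t)\le g_j(t)\},\qquad T_j^-=\sup\{t:F_{I_j}(t)\le g_j(t)\}.$$
Define
$$e_{j,i}=n\omega_j\,\frac{(|I_j|+1)\,\mathbf 1\{V_{K+j,i}<T_j^+\}}{F_{I_j}(T_j^-)+R_{K+j}(T_j^-)}. \tag{2}$$

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) The e-values (2) are valid given the test types. Thus e-BH has $\mathrm{FDR}\le\alpha$, and $\mathrm{cFDR}\le\alpha$ when the type is the size.*

*(b) Suppose all groups have the same size. With one type and $\omega_j=1/M$, the e-values (2) are pointwise at least the hierarchical conformal e-values.*

*(c) Suppose Assumption 2 also holds, with arbitrary sizes. Take the size as the type and $\omega_j=N_{K+j}/n$. For either version of $e^\circ$, let*
$$Q_j=\{(W(t)-1)\vee1>g_j^\circ(t)\text{ for all }t\}.$$
*Then the e-values $e^\circ_{j,i}+\mathbf 1_{Q_j}e_{j,i}$ are valid given the test sizes.*

In (b) and (c), e-BH controls the cFDR and always contains the corresponding selection of Lee and Ren. The gain can be complete. In Example 1, take $M\ge2$, $\tilde\alpha=\alpha$ and $K+1\ge1/\alpha$. Then $T_j^\pm=1$ and each non-null has $e_{j,i}=N(K+1)$. So e-BH applied to (2) selects exactly the non-nulls, for every $N$.

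### 4.2 Selection with budget e-values

A *proposal* $\mathcal S$ is any fixed rule that selects units from the features of $M$ groups, regardless of the order of the groups. Write $\mathcal S(A)$ for its output on the groups indexed by $A$, and $\mathcal S(\mathrm{test})$ for its output on the test groups.

For $k\in[K+1]$, let $\mathcal U_k=\{k,\dots,K+M\}$. In the following averages, $A$ ranges over the $M$-element subsets of $\mathcal U_k$. For $l\in\mathcal U_k$, define
$$u_k(l)=M\operatorname*{avg}_{A\ni l}\frac{\#\{\text{units of group }l\text{ in }\mathcal S(A)\}}{|\mathcal S(A)|},\qquad L_k=M\operatorname*{avg}_{A\ni k}\frac{\#\{\text{nulls of group }k\text{ in }\mathcal S(A)\}}{|\mathcal S(A)|}.$$
Fix a cap $b>0$, put $x_k=\operatorname{avg}_{l\in\mathcal U_k}(u_k(l)-b)_+$, and set
$$\nu=\#\Big\{k\in[K+1]:\ b+\sum_{l<k}(L_l\wedge b)+\sum_{l\le k}x_l\le\alpha(K+1)\Big\}. \tag{3}$$
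This count uses no test outcome. The *certified rule* outputs $\mathcal S(\mathrm{test})$ with probability $\nu/(K+1)$, and $\varnothing$ otherwise. It is U-eBH applied to the *budget e-values*
$$e_{j,i}=\frac{\nu}{K+1}\cdot\frac{n\,\mathbf 1\{(j,i)\in\mathcal S(\mathrm{test})\}}{\alpha|\mathcal S(\mathrm{test})|}.$$

**Theorem 2.** *Under Assumption 1, the budget e-values are valid and the certified rule has $\mathrm{FDR}\le\alpha$, for every proposal and every $b$. If the groups are i.i.d., the proposal has FDR $\theta$, and $b=M$, then*
$$\mathbb P(\mathcal R\ne\mathcal S(\mathrm{test}))\le1-\frac{\alpha}{\theta\vee\alpha}+5\sqrt{\frac M{\alpha(K+1)}}.$$

For $\mathcal S=\mathcal S_t$, the averages take polynomial time. Indeed, the coefficients of $\prod_l(1+zy^{R_l(t)})$ count sets of groups by their cardinality and their number of selected units.

### 4.3 The optimal number of labeled groups

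We now learn a threshold from part of the calibration data and certify it with the rest.

> **Algorithm 1.** *Input:* level $\alpha$, tolerance $\epsilon\in(0,1/6)$, odd integer $B\le K/2$.
>
> **Step 1.** Divide the first $Bs$ calibration groups into $B$ blocks of size $s=\lfloor K/(2B)\rfloor$. In each block, form $\lfloor s/m\rfloor$ disjoint batches of $m=M\wedge s$ groups.
>
> **Step 2.** For each block $a$, let $\hat\theta_a(t)$ be the average over its batches of the FDP of the units with score below $t$. Let $\hat\theta(t)$ be the median over blocks.
>
> **Step 3.** Set $T=\max\{t:\hat\theta(t)\le(1+\epsilon)\alpha\}$.
>
> **Step 4.** Output the certified rule for $\mathcal S_T$, using the other $K'=K-Bs$ calibration groups and $b=\epsilon\alpha K'$.

The maximum exists because $\hat\theta$ is a left-continuous step function with $\hat\theta(-\infty)=0$.

For i.i.d. groups, let $\theta(t)$ be the FDR of $\mathcal S_t$ and let $\mu(t)=\mathbb ER_1(t)$. We measure imbalance between groups by a number $\kappa\in[1,\infty]$ such that
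$$\mathbb E\Big[R_1(t)\exp\Big\{\frac{R_1(t)}{\kappa\mu(t)}\Big\}\Big]\le\mathrm e\,\mu(t). \tag{4}$$
The condition is vacuous when $\mu(t)=0$.

**Theorem 3.** *Under Assumption 1, Algorithm 1 has $\mathrm{FDR}\le\alpha$.*

*Suppose further that the groups are i.i.d. with mean size at most $N$. Let $t_0$ satisfy $\theta(t_0)\le\alpha$, and let (4) hold for all $t\ge t_0$. Put $d=M\wedge(\kappa\log(\mathrm e/\alpha))$. If*
$$B\ge8\log\frac{65\log(\mathrm edN)}{\alpha\epsilon^2}\qquad\text{and}\qquad K\ge2\cdot10^4\,\frac{Bd}{\alpha\epsilon^2},$$
*then $\mathbb P(\mathcal R\supseteq\mathcal S_{t_0})\ge1-6\epsilon$.*

The oracle threshold $t_0$ may use the full level $\alpha$. No monotonicity or smoothness of $\theta$ is assumed.

**Remark 1 (Size of $\kappa$).** Every law satisfies (4) with $\kappa=\infty$, which gives $d=M$. Condition (4) also holds whenever $R_1(t)\le\kappa\mu(t)$, so $\kappa=1$ in Example 1.

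Suppose next that $R_1(t)\mid G\sim\mathrm{Bin}(N,p_G(t))$, with $p_G(t)\le\rho\,\mathbb Ep_G(t)$. For $\lambda\in[0,1]$, the binomial generating function gives $\mathbb E[R_1\mathrm e^{\lambda R_1}]\le\mu\,\mathrm e^{\lambda(1+2\rho\mu)}$. Hence $\kappa=2\rho+1/\mu(t_0)$ works, however small the selected fraction $\mu(t_0)/N$ is.

For the lower bound, let $\mathcal P(\kappa,N)$ be the class of laws with i.i.d. groups, each made of exactly $N$ exchangeable units, that satisfy (4) for all $t$. These laws meet all the assumptions of Lee and Ren.

**Theorem 4.** *Let $\alpha\le1/4$, $\epsilon\le2^{-8}$, $N\ge3$ and $\kappa,M\ge1$. Consider any procedure, possibly randomized. Suppose that under every law in $\mathcal P(\kappa,N)$ it has $\mathrm{FDR}\le\alpha$, and $\mathbb P(\mathcal R\supseteq\mathcal S_t)\ge1-\epsilon$ whenever $\theta(t)\le\alpha$. Then*
$$K\ge\frac1{2\cdot10^4}\cdot\frac{\kappa\wedge M}{\alpha\epsilon^2}\log\frac{\log N}{\epsilon}.$$

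For fixed $\alpha\le 1/4$ and $N\ge3\vee(\kappa\wedge M)$, the two bounds agree up to a constant factor. The necessary and sufficient number of labeled groups is therefore
$$K\asymp\frac{\kappa\wedge M}{\epsilon^2}\Big(\log\frac1\epsilon+\log\log N\Big).$$
The dependence on the level is $1/\alpha$, up to a factor of order $\log^2(\mathrm e/\alpha)$.

## 5 Extensions

Our results bear on the two open questions of Lee and Ren.

**Structured groups.** They ask about groups without internal symmetry, such as time series. Theorems 1(a), 2 and 3 cover these directly, and a unit's score may use all the features of its group.

**Conditioning on group features.** They also ask for FDR control given the group features. Theorem 1(a) provides it when the type is $G_k$, which is useful if values of $G_k$ recur. Under Assumption 1 alone, recurrence is necessary. The next result is in the spirit of the limits on conditional coverage found by Vovk (2012).

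**Proposition 2.** *Suppose a procedure has $\mathbb E[\mathrm{FDP}\mid\text{test types}]\le\alpha$ under every law satisfying Assumption 1. Then, under every such law,*
$$\mathbb P(\mathcal R\ne\varnothing\text{ and all }K+M\text{ types are distinct})\le\alpha.$$

Theorems 2 and 3 concern the marginal FDR, which equals the cFDR when sizes are constant. They cannot be strengthened to the cFDR in general: apply Proposition 2 to sizes that are uniform on $\{N,\dots,2N\}$, with $N$ large.

## 6 Discussion

The number of labeled groups needed for selection is governed by the imbalance between groups, and depends only weakly on their size. Our two constructions have different strengths. Theorem 1 never loses a selection made by the existing procedures. Algorithm 1 attains the optimal order, but it splits the data, is randomized, and need not contain those selections on every dataset.

The constants in Theorems 3 and 4 are far from practical values, and we have not evaluated the methods numerically. The exact logarithmic dependence on $\alpha$ remains open, as does the optimal rate for cFDR control with unequal noninformative sizes.

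## Appendix: Technical proofs

### A.1 Proof of Proposition 1

The terms $\mathbf 1\{(j,i)\in\mathcal R\}/|\mathcal R|$ sum to $\mathbf 1\{\mathcal R\ne\varnothing\}$. By (1) and the validity of $e^\circ$, which Theorem 1(c) implies, the nulls contribute at most $\alpha$ in expectation. By (1) and $e^\circ\le K+1$, the non-nulls contribute at most $\alpha\pi(K+1)$. ∎

### A.2 Proof of Theorem 1

**(a)** Fix $j$, and condition on all types and on the other test groups. Then $g_j$ and $\omega_j$ are fixed, and the groups in $I_j\cup\{K+j\}$ are exchangeable. Both $\tilde F=F_{I_j}+F_{K+j}$ and $\tilde T=\sup\{t:\tilde F(t)\le g_j(t)\}$ are symmetric in these groups.

Since $0\le F_{K+j}\le R_{K+j}$, we have $T_j^+\le\tilde T\le T_j^-$. The counts are nondecreasing in $t$, so
$$\frac1n\sum_{i\text{ null}}e_{j,i}\le\omega_j(|I_j|+1)\frac{F_{K+j}(\tilde T)}{\tilde F(\tilde T)}.$$
The ratios $F_k(\tilde T)/\tilde F(\tilde T)$, $k\in I_j\cup\{K+j\}$, are exchangeable and sum to at most one. Hence every event $Q$ that is symmetric in these groups satisfies
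$$\mathbb E\Big[\frac{\mathbf 1_Q}n\sum_{i\text{ null}}e_{j,i}\;\Big|\;\text{test types}\Big]\le\omega_j\,\mathbb P(Q\mid\text{test types}). \tag{5}$$
Take $Q$ to be the sure event and sum over $j$.

**(b)** With common size $N$, we have $n\omega_j=N$, $F_{I_j}=NW$, $g_j=Ng_j^\circ$ and $R_{K+j}\le N$. Thus $T_j^-=T_j^{\circ\circ}$ and $T_j^+\ge T_j^\circ$. The denominator of (2) is at most $N(W(T_j^{\circ\circ})+1)$, which gives the claim.

**(c)** Fix $j$ and a possible value of the vector $\mathbf N$ of test sizes. Throughout, treat $n_j$ as the corresponding constant. For subsampling, draw a unit from group $K+j$ too, and regard each draw as part of its group.

Let $\tilde W=W+f_{K+j}$ and $T'=\sup\{t:\tilde W(t)\le g_j^\circ(t)\}$. Define
$$Q(z)=\{(W(t)-z)\vee1>g_j^\circ(t)\text{ for all }t\},$$
and define $\tilde Q(z)$ likewise from $\tilde W$. As $W\le\tilde W\le W+1$,
$$Q_j=Q(1)\subseteq\tilde Q(1)\subseteq Q(0)\subseteq\tilde Q(0).$$

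Put $\xi=(K+1)f_{K+j}(T_j^\circ)/(1+W(T_j^{\circ\circ}))$, so that $\mathbb E[n^{-1}\sum_{i\text{ null}}e^\circ_{j,i}\mid\mathbf N]=\omega_j\mathbb E[\xi\mid\mathbf N]$. We claim that
$$\xi\le\mathbf 1_{\tilde Q(0)^c}\,(K+1)\frac{f_{K+j}(T')}{\tilde W(T')}. \tag{6}$$
On $\tilde Q(0)$ we have $T_j^\circ=-\infty$, so $\xi=0$. Off this event, the hierarchical case follows from $T_j^\circ\le T'\le T_j^{\circ\circ}$. In the subsampling case, $\xi>0$ forces $\tilde W=W+1$ on $[T_j^\circ,\infty]$. Then $T'=T_j^\circ$ and (6) is an equality.

By Assumption 2, neither $\mathbb E[\xi\mid\mathbf N]$ nor $\mathbb P(Q(0)\mid\mathbf N)$ changes if we stop conditioning on $N_{K+j}$. Given the other test groups, the groups in $[K]\cup\{K+j\}$ are exchangeable, and $T'$ and $\tilde Q(0)$ are symmetric in them. Averaging (6) as in (a), and using $\tilde Q(0)^c\subseteq Q(0)^c$, gives
$$\mathbb E[\xi\mid\mathbf N]\le\mathbb P(Q(0)^c\mid\mathbf N).$$
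On the other hand, (5) with $Q=\tilde Q(1)$ gives
$$\mathbb E\Big[\frac{\mathbf 1_{Q_j}}n\sum_{i\text{ null}}e_{j,i}\;\Big|\;\mathbf N\Big]\le\omega_j\,\mathbb P(Q(0)\mid\mathbf N).$$
The two contributions of group $K+j$ total at most $\omega_j$. Sum over $j$. ∎

### A.3 Proof of Theorem 2

**Validity.** Let $\Phi(A)$ be the FDP of $\mathcal S(A)$. Let $\mathcal G_k$ be the $\sigma$-field of events invariant under permuting the groups in $\mathcal U_k$. These $\sigma$-fields increase with $k$. Averaging over such permutations gives
$$\mathbb E[\Phi(\mathrm{test})\mid\mathcal G_k]=\theta_k=\mathbb E[L_k\mid\mathcal G_k],\qquad\text{where }\theta_k=\operatorname*{avg}_{A\subseteq\mathcal U_k,\,|A|=M}\Phi(A). \tag{7}$$
For the second equality, note that drawing $l\in\mathcal U_k$ and then $A\ni l$ uniformly is the same as drawing $A$ and then $l\in A$ uniformly. The contributions of the $M$ groups in $A$ add up to $\Phi(A)$.

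Since $L_k\le u_k(k)$, the same averaging gives $\mathbb E[(L_k-b)_+\mid\mathcal G_k]\le x_k$. The left side of the inequality in (3) is $\mathcal G_k$-measurable and nondecreasing in $k$. Hence $\{\nu\ge k\}\in\mathcal G_k$, and
$$\mathbb E[\nu\,\Phi(\mathrm{test})]=\sum_{k=1}^{K+1}\mathbb E[\mathbf 1\{\nu\ge k\}L_k]\le\mathbb E\sum_{k\le\nu}\big((L_k\wedge b)+x_k\big)\le\alpha(K+1).$$
The last step uses (3) at $k=\nu$ and $L_\nu\wedge b\le b$. Dividing by $K+1$ proves both validity claims.

**Power.** Let the groups be i.i.d., and write $\bar\theta=\theta\vee\alpha$. Let $\sigma$ be the fraction of $\mathcal S(\mathrm{test})$ that lies in the first test group, and let $\ell$ be the fraction that lies there and is null. Define
$$v=\max\{M^2\mathbb E\ell^2,\ M\operatorname{Var}\Phi(\mathrm{test})\},\qquad\zeta=\mathbb E(M\sigma-b)_+ .$$
We show that, for every $b$,
$$1-\frac{\mathbb E\nu}{K+1}\le1-\frac\alpha{\bar\theta}+\frac b{\alpha(K+1)}+\frac\zeta\alpha+\frac4{\bar\theta}\sqrt{\frac v{K+1}}. \tag{8}$$

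Let $Z=\max_{0\le k\le K}\sum_{l\le k}(L_l-\theta)$. If $\nu\le K$, the inequality in (3) fails at $\nu+1$, so
$$\bar\theta\nu\ge\alpha(K+1)-b-Z-\sum_{k=1}^{K+1}x_k. \tag{9}$$
This also holds if $\nu=K+1$.

Jensen's inequality gives $\mathbb Ex_k\le\zeta$ and $\mathbb EL_k^2\le v$. By (7), the $L_k-\theta_k$ are martingale differences. Each $\theta_k$ is a U-statistic of order $M$ with mean $\theta$, so its variance is at most $M\operatorname{Var}\Phi(\mathrm{test})/|\mathcal U_k|$ (Hoeffding, 1948). Doob's $L^2$ inequality now yields
$$\mathbb EZ\le2\sqrt{Kv}+\sum_{k=1}^K\sqrt{v/|\mathcal U_k|}\le4\sqrt{Kv}.$$
Taking expectations in (9) proves (8).

We always have $v\le M\theta$, because $\ell,\Phi\in[0,1]$ and $M\mathbb E\ell=\theta$. If $b=M$, then $\zeta=0$. The stated bound follows from (8) when $M\le\alpha(K+1)$, and is trivial otherwise. ∎

### A.4 Proof of Theorem 3

Given the first $Bs$ groups, $T$ is fixed and the other groups are exchangeable. Theorem 2 therefore gives FDR control.

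For the power claim, we may assume $\mu(t_0)>0$. Write $\bar\kappa=\kappa\log(\mathrm e/\alpha)$ and $\bar\theta(t)=\theta(t)\vee\alpha$. Let $R_{1:r}$ and $F_{1:r}$ denote sums over $r$ independent groups, and put $\Phi_r=F_{1:r}/R_{1:r}$. The hypotheses imply
$$s\ge7680\,\frac d{\alpha\epsilon^2},\qquad K'\ge10^4\,\frac d{\alpha\epsilon^2}.$$

**Step 1: moments at one threshold.** Fix $t\ge t_0$ and omit it from the notation. With $v$ defined for the proposal $\mathcal S_t$, we prove
$$v\le16d\bar\theta,\qquad\mathbb E(\hat\theta_a-\theta)^2\le60d\bar\theta/s. \tag{10}$$
If $M<16\bar\kappa$, the first bound follows from $v\le M\theta$.

Suppose $M\ge16\bar\kappa$, so that $d=\bar\kappa$. Put $\eta=\mathbb EF_1/\mu$. Under the law tilted by $R_1/\mu$, the variable $w=R_1/(\kappa\mu)$ has $\mathbb E\mathrm e^w\le\mathrm e$ by (4). Under that law, therefore, $\mathbb Ew\le1$. Also $\mathbb E(w-\log(1/\alpha))_+\le\alpha$, because $y_+\le\mathrm e^{y-1}$. Returning to the original law and using $F_1\le R_1$, we get
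$$\mathbb ER_1^2\le\kappa\mu^2,\qquad\mathbb E[F_1R_1]\le\kappa\mu^2(\eta\log(1/\alpha)+\alpha).$$
Consequently,
$$\mathbb E[F_1R_1]+\eta^2\mathbb ER_1^2\le d\mu^2(\eta+\alpha). \tag{11}$$
The left side bounds both $\mathbb EF_1^2$ and $\mathbb E(F_1-\eta R_1)^2$.

Jensen's inequality, applied given the first group, and $1/(1+y)\ge1-y$ give
$$\theta=M\,\mathbb E\frac{F_1}{R_{1:M}}\ge\mathbb E\frac{MF_1}{R_1+M\mu}\ge\eta-\frac{\mathbb E[F_1R_1]}{M\mu^2}\ge\eta-\frac{\eta+\alpha}{16}.$$
Thus $\eta\le2\bar\theta$, and the right side of (11) is at most $3d\mu^2\bar\theta$.

Let $E_r=\{R_{1:r}<r\mu/2\}$. Chernoff's bound, with $\mathrm e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives $\mathbb P(E_r)\le\mathrm e^{-r/(8\kappa)}$. For $r\ge16\bar\kappa$, it follows that
$$r\,\mathbb P(E_r)\le r\mathrm e^{-r/(16\kappa)}\cdot\mathrm e^{-r/(16\kappa)}\le\frac{16\kappa}{\mathrm e}\cdot\frac\alpha{\mathrm e}\le3\kappa\alpha. \tag{12}$$
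Off $E_r$, we have $|\Phi_r-\eta|\le2|F_{1:r}-\eta R_{1:r}|/(r\mu)$, and $F_{1:r}-\eta R_{1:r}$ is a sum of centered i.i.d. terms. Hence, for $r\ge16\bar\kappa$,
$$\mathbb E(\Phi_r-\eta)^2\le(12d\bar\theta+3\kappa\alpha)/r\le15d\bar\theta/r. \tag{13}$$
Splitting on $E_M$ in the same way,
$$M^2\mathbb E\ell^2=M\,\mathbb E\sum_{k\le M}(F_k/R_{1:M})^2\le4\mathbb EF_1^2/\mu^2+M\mathbb P(E_M)\le15d\bar\theta.$$
Together with (13) at $r=M$, this proves the first bound in (10).

If $M\le s$, then $\hat\theta_a$ is unbiased with variance $\operatorname{Var}\Phi_M/\lfloor s/M\rfloor\le2v/s$. If $M>s$, then $M>16d$, so $d=\bar\kappa$ and $s\ge16\bar\kappa$. In this case $\hat\theta_a$ is a copy of $\Phi_s$. Using (13) at $r=s$ and $r=M$,
$$\mathbb E(\Phi_s-\theta)^2\le2\mathbb E(\Phi_s-\eta)^2+2(\theta-\eta)^2\le60d\bar\theta/s.$$
This completes the proof of (10).

**Step 2: all thresholds at once.** Let $h(r)=\sum_{i=1}^r1/i$. Adding a unit to a set of size $r$ changes its FDP by at most $1/(r+1)$. So for $t\le t'$,
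$$|\Phi_r(t')-\Phi_r(t)|\le h(R_{1:r}(t'))-h(R_{1:r}(t)). \tag{14}$$

As in Step 1, (4) gives $\mathbb ER_1^2\le\kappa\mu^2$. Thus $\mathbb P(R_1(t_0)\ge1)\ge1/\kappa$ by Cauchy–Schwarz. Comparison with a binomial variable gives $\mathbb E[1/(1+R_{1:r}(t_0))]\le\kappa/r$. Since $h(y)\ge\log(1+y)$, Jensen's inequality yields
$$\mathbb Eh(R_{1:r}(t_0))\ge(\log(r/\kappa))_+.$$
Also $\mathbb Eh(R_{1:r}(\infty))\le1+\log(rN)$. Therefore the nondecreasing function
$$\Lambda(t)=\mathbb Eh(R_{1:m}(t))+\mathbb Eh(R_{1:M}(t))$$
increases by at most $2\log(\mathrm edN)$ on $[t_0,\infty]$.

Put $\gamma=\epsilon\alpha/32$, and partition $[t_0,\infty]$ by the value of $\lfloor(\Lambda(t)-\Lambda(t_0))/\gamma\rfloor$. This gives at most $65\log(\mathrm edN)/(\epsilon\alpha)$ intervals. Fix one of them, $I$, and a point $t_I\in I$. By (14) and monotone convergence,
$$\sup_{t\in I}|\theta(t)-\theta(t_I)|\le\gamma,\qquad\mathbb E\sup_{t\in I}|\hat\theta_a(t)-\hat\theta_a(t_I)|\le\gamma.$$
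By Markov's inequality, the random supremum exceeds $\epsilon\alpha/4$ with probability at most $1/8$. By (10), the error $|\hat\theta_a(t_I)-\theta(t_I)|$ exceeds $\epsilon\bar\theta(t_I)/4$ with probability at most $960d/(s\alpha\epsilon^2)\le1/8$.

We have $\bar\theta(t_I)\le2\bar\theta(t)$ on $I$. So each block satisfies $|\hat\theta_a-\theta|\le\epsilon\bar\theta$ throughout $I$ with probability at least $3/4$. The blocks are independent. By Hoeffding's inequality, a majority of them satisfy this bound, except with probability $\mathrm e^{-B/8}$. A union bound over the intervals shows that, with probability at least $1-\epsilon$,
$$|\hat\theta(t)-\theta(t)|\le\epsilon\bar\theta(t)\quad\text{for all }t\ge t_0.$$
On this event, $T\ge t_0$ and $\alpha/\bar\theta(T)\ge(1-\epsilon)/(1+\epsilon)\ge1-2\epsilon$.

**Step 3: certification.** Condition on the first $Bs$ groups, and suppose that this event holds. Apply (8) to $\mathcal S_T$, with $K'$ in place of $K$. The term $1-\alpha/\bar\theta$ is at most $2\epsilon$, and the term in $b$ is at most $\epsilon$. By (10), the last term is at most $16\sqrt{d/(\alpha K')}\le\epsilon$.

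It remains to bound $\zeta$, which is zero if $M\le b$. Otherwise $M>b\ge10^4d/\epsilon$, so $d=\bar\kappa$ and (12) applies. By symmetry, $\mathbb E[M\sigma\mathbf 1_{E_M}]\le\mathbb P(E_M)$. Off $E_M$, we have $M\sigma\le2R_1/\mu$. Hence (4) gives
$$\zeta\le\frac2\mu\mathbb E[R_1\mathbf 1\{R_1>b\mu/2\}]+\mathbb P(E_M)\le2\mathrm e^{1-b/(2\kappa)}+\frac{3\kappa\alpha}M\le\epsilon\alpha.$$
The last step uses $b/(2\kappa)\ge\log(1/\alpha)+5000/\epsilon$ and $M\ge10^4\kappa/\epsilon$.

The algorithm thus outputs $\mathcal S_T\supseteq\mathcal S_{t_0}$ with conditional probability at least $1-5\epsilon$. Adding the failure probability of Step 2 finishes the proof. ∎

### A.5 Proof of Theorem 4

We apply the standard two-point and mixture methods to one family of laws. Put
$$k_0=\kappa\wedge M,\qquad p=1-(1-1/k_0)^M\ge\tfrac12,\qquad q=\alpha/p\le2\alpha,\qquad\delta=12\epsilon.$$
Then $q\le1/2$ and $q(1+\delta)\le3/4$. Let $J=\lfloor\log_2(N+1)\rfloor$, so that $J\ge2\vee\log N$.

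**The family.** A unit's feature is its score. Each group is independently *active* with probability $1/k_0$. An active group has layers $l=1,\dots,J$, where layer $l$ consists of $2^{l-1}$ units with score $l$. Independently of everything else, layer $l$ is entirely null with probability $q_l$, and entirely non-null otherwise. All remaining units, including those of inactive groups, are null with score $J+1$. The $N$ units of each group are put in uniformly random order.

For every $t$ we have $R_1(t)\le k_0\mu(t)$, so these laws belong to $\mathcal P(\kappa,N)$. The law of the features does not depend on $(q_l)$. The event $A$ that some test group is active has probability $p$, and for $r\in[J]$,
$$\theta(r+\tfrac12)=p\sum_{l\le r}\frac{2^{l-1}}{2^r-1}\,q_l. \tag{15}$$
Given everything the procedure sees, a test unit in layer $l$ is null with probability $q_l$.

**The term $\log(1/\epsilon)$.** Under $P'$, let $q_1=q$ and $q_l=q(1+\delta)$ for $l\ge2$. Let $P$ be the same law except that $q_2=q$. Let $C=\{\mathcal R\supseteq\mathcal S_{5/2}\}$. By (15) and the hypothesis, $P(C^c)\le\epsilon$ and $P'(\mathcal R\ne\varnothing)\ge p-\epsilon$.

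Under $P'$, every nonempty output has conditional expected FDP at least $q$. On $A\cap C$, at most a third of the output lies in first layers, so this bound improves to $q(1+2\delta/3)$. FDR control gives
$$pq\ge q(p-\epsilon)+\tfrac23q\delta\,P'(A\cap C).$$
Thus $P'(A\cap C)\le1/8$, and so $P'(C^c)\ge1/4$.

The laws of the observed data differ only in the second layers of active calibration groups. By data processing and $\epsilon\le2^{-8}$,
$$\tfrac18\log\tfrac1\epsilon\le\tfrac14\log\tfrac1\epsilon-\log2\le\mathrm{KL}(P'\|P)\le\frac K{k_0}\cdot\frac{(q\delta)^2}{q(1-q)}\le\frac{2Kq\delta^2}{k_0}. \tag{16}$$

**The term $\log\log N$.** Under $P_0$, let every $q_l$ equal $q(1+\delta)$. For $r\in[J]$, let $P_r$ be the same law except that $q_r=q(1-\delta)$. Let $E=A\cap\{\mathcal R=\varnothing\}$.

The last weight in (15) is at least $1/2$, so $\theta(r+\frac12)\le\alpha$ under $P_r$. Hence $P_r(E)\le\epsilon$. Under $P_0$, FDR control gives $q(1+\delta)(p-P_0(E))\le pq$, and so
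$$P_0(E)\ge\frac{p\delta}{1+\delta}\ge3\epsilon.$$
For $\bar P=\operatorname{avg}_{r\in[J]}P_r$, Cauchy–Schwarz yields
$$\chi^2(\bar P\|P_0)\ge\frac{(P_0(E)-\bar P(E))^2}{P_0(E)}\ge\epsilon.$$

Under $P_0$ and given the features, the likelihood ratios $dP_r/dP_0$ of the observed data are independent with mean one. They are therefore uncorrelated. Each has second moment
$$\Big(1+\frac1{k_0}\cdot\frac{(2q\delta)^2}{q(1+\delta)(1-q(1+\delta))}\Big)^K\le\exp(16Kq\delta^2/k_0).$$
It follows that $\chi^2(\bar P\|P_0)\le(\exp(16Kq\delta^2/k_0)-1)/J$, and hence
$$\log(1+\epsilon J)\le16Kq\delta^2/k_0. \tag{17}$$

Adding eight times (16) to (17), we obtain
$$\frac12\log\frac J\epsilon\le\log\Big(J+\frac1\epsilon\Big)\le\frac{32Kq\delta^2}{k_0}\le\frac{9216\,K\alpha\epsilon^2}{k_0}.$$
Since $J\ge\log N$, the theorem follows. ∎

### A.6 Proof of Proposition 2

Fix a dataset with distinct types, and set every test outcome equal to $c(X)$. All test units become null, and nothing the procedure sees has changed.

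A uniformly random reordering of these groups satisfies Assumption 1. Conditioning on the original test types fixes the test groups and leaves the calibration groups in random order. On this event, $\mathrm{FDP}=\mathbf 1\{\mathcal R\ne\varnothing\}$. So the probability of a nonempty output on the fixed dataset, averaged over calibration orders, is at most $\alpha$. Integrating over datasets proves the claim, because an exchangeable law is unchanged by reordering the calibration groups. ∎
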